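# On the Stability Threshold and Tight Generalization Rates of Two-Timescale Bilevel Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order bilevel minimax solvers treat the lower-level game either with one inner loop that interleaves descent and ascent (TSGDA-1), or with a loop of $K$ descent steps followed by a loop of $Q$ ascent steps (TSGDA-2). Zhang and Yuan (2026) prove generalization bounds for both that are exponential in the number $T$ of outer iterations, and leave lower bounds open. We study how far these bounds can be improved when the lower loss is $L$-smooth and convex-concave, with weight decay $\mu$. With $m$ validation samples, a bound $O(1/m)$ uniform in $T$ is possible when $\mu>L$. When $\mu<L$, both solvers have worst-case gap $\Omega(\min\{1,T/m\})$, however small their step sizes. For long inner loops we find the exact order for TSGDA-2. Its averaged output is governed by the shorter loop, rather than by $\max\{K,Q\}$. As the loops lengthen, the worst-case gap of TSGDA-2 rises to the order of the trivial bound, while that of TSGDA-1 tends to zero.

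**Keywords:** bilevel minimax optimization, generalization lower bounds, algorithmic stability

## 1. Introduction

We consider bilevel minimax optimization (BMO) with weight decay at both levels:

$$
\begin{aligned}
&\min_x\ \mathbb E_\xi f(x,y^*(x),z^*(x);\xi)+\tfrac\nu2\|x\|^2,\\
&\text{s.t. }(y^*(x),z^*(x))\text{ solves }\min_y\max_z\ \mathbb E_\zeta g(x,y,z;\zeta)+\tfrac\mu2\big(\|y\|^2-\|z\|^2\big).
\end{aligned}
$$

The upper level uses $m$ validation samples $\xi$, and the lower level uses training samples $\zeta$. Without convexity assumptions, Zhang and Yuan (2026, Theorems 5 and 6) bound the generalization gap of TSGDA-2 by

$$
O\big(3^{T/2}\,T^{c+1}\max\{K,Q\}^{(c+1)T+1}/m\big),
$$

where $c$ is a step-size constant. For TSGDA-1 they obtain the same expression with $Q=K$.

Strong convexity-concavity is the natural way to remove the dependence on $T$. It makes the saddle point unique and Lipschitz in $x$, and it gives horizon-free bounds for simultaneous descent-ascent. We show that it is insufficient for these two solvers, and that they behave very differently from each other.

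### 1.1 Related Work

*Algorithmic stability.* We use the coupling method of Hardt et al. (2016) and the on-average argument stability of Lei and Ying (2020). Bassily et al. (2020) found instability independent of the sample size for nonsmooth convex losses. Our device for turning instability into overfitting, namely nearly orthogonal directions selected by the sample, follows Feldman (2016), Amir et al. (2021) and Schliserman et al. (2025).

*Minimax optimization.* Farnia and Ozdaglar (2021) prove horizon-free bounds for simultaneous descent-ascent on strongly convex-strongly concave problems. Lei et al. (2021) also give upper bounds for alternating updates, and Zeng et al. (2026) treat biased gradients. Zhang et al. (2022) and Lee et al. (2024) show that alternation accelerates convergence. Our tracking estimates build on the saddle-point argument of Nedić and Ozdaglar (2009). The condition $\mu>L$ is a diagonal-dominance condition, familiar from asynchronous iterations (Chazan and Miranker, 1969). Here it appears for a fixed update order.

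*Bilevel optimization.* Bao et al. (2021) and Zhang et al. (2024) prove upper bounds when the lower level is a minimization. In that setting, Wang et al. (2024) prove lower bounds on uniform stability, which do not by themselves bound the gap from below. Vicol et al. (2022) observe that warm starts leak validation information into the inner variables. We know of no earlier generalization lower bound specific to BMO solvers. This leads to the question:

> ***How well can TSGDA-1 and TSGDA-2 generalize when the lower-level game is strongly convex-strongly concave?***

### 1.2 Contributions

- **A sharp threshold.** Horizon-free generalization holds for $\mu>L$ and fails for $\mu<L$. The failure occurs for every inner schedule and every outer weight decay, with a convex upper loss.
- **Matching bounds for TSGDA-2.** For long loops, we determine the stability and the generalization gap up to absolute constants. This covers the averaged output at every ratio of loop lengths, and the last iterate at comparable lengths.
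- **A separation between the solvers.** With the same step sizes and gradient budget, the worst-case gap of TSGDA-1 vanishes as the loops lengthen, while that of TSGDA-2 becomes maximal.

## 2. Problem Formulation

The validation set $\{\xi_i\}_{i=1}^m$ and the training set $\{\zeta_j\}_{j=1}^{m_2}$ are independent i.i.d. samples. Write $w=(y,z)$. The generalization gap of an output $A=(x,w)$ is

$$
\operatorname{gap}(A)=\mathbb E\Big[\mathbb E_\xi f(A;\xi)-\frac1m\sum_{i=1}^m f(A;\xi_i)\Big].
$$

### 2.1 Learning Algorithms

All variables start at zero. The descent and ascent steps are

$$
y\leftarrow y-\gamma\big(\nabla_yg(x,y,z;\zeta)+\mu y\big),\qquad
z\leftarrow z+\gamma\big(\nabla_zg(x,y,z;\zeta)-\mu z\big).
$$

Each uses the current variables and an independent uniform draw from the training set. Round $t=0,\dots,T-1$ begins with an inner pass at $x^t$, which takes $w^t$ to $w^{t+1}$:

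- **TSGDA-1** repeats a descent step followed by an ascent step $K$ times.
- **TSGDA-2** takes $K$ descent steps and then $Q$ ascent steps.

The descent steps have sizes $\gamma_1^0,\gamma_1^1,\dots$ and the ascent steps have sizes $\gamma_2^0,\gamma_2^1,\dots$. This *inner schedule* is the same in every round. The round ends with

$$
x^{t+1}=x^t-\eta_t\big(\nabla_xf(x^t,w^{t+1};\xi_{i_t})+\nu x^t\big),\qquad \eta_t=\frac{\eta}{t+1},
$$

where $i_t$ is an independent uniform index. The *last iterate* is $(x^T,w^T)$. The *averaged output* is the mean of $(x^t,w^t)$ over $T/2<t\le T$.

The inner passes follow the recursions in Sections 3.3 and 3.4 of Zhang and Yuan (2026), with the $z$-update read as an ascent step. We take their first-order outer gradient to be $\nabla_x f$.

### 2.2 Preliminaries

**Assumption 1.** For every sample, $f$ and $g$ are jointly $\ell$-Lipschitz and $L$-smooth, and $g$ is convex in $y$ and concave in $z$.

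**Assumption 2.** We have $\mu>0$, $\nu\ge0$ and $0<\eta\le1/(L+\nu)$. All inner steps lie in $(0,1/M]$, where $M=L+\mu$.

Put $\kappa=L/\mu$ and $n=\min\{T,m\}$, and let $\gamma_{\min}$ be the smallest inner step. By induction, $\|y\|,\|z\|\le\ell/\mu$ and $\nu\|x\|\le\ell$. Hence a step of size $\gamma$ moves its variable by at most $2\gamma\ell$.

**Definition 1** (On-average argument stability). Let $A^{(i)}$ be the output after replacing $\xi_i$ by an independent copy, with all other randomness unchanged. Set $\beta=\frac1m\sum_i\mathbb E\|A-A^{(i)}\|$.

Let $\mathcal G$ and $\mathcal B$ be the suprema of $|\operatorname{gap}(A)|$ and $\beta$ over all dimensions, distributions, training sizes and losses satisfying Assumption 1. Exchanging $\xi_i$ with its copy gives the standard inequality $\mathcal G\le\ell\mathcal B$.

We regard $\ell,L,\mu,\nu,\eta$ and the inner schedule as fixed. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on them, but are uniform over instances. The symbol $\asymp$ hides only absolute constants. We call $(T,m)$ *large* if $m\ge C_0$ and $T\ge C_0\ln m$, for a suitable $C_0$ depending on the fixed parameters.

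**Remark 1.** On the region containing the iterates, the regularized objectives satisfy Assumptions 1 and 2 of Zhang and Yuan. Their harmonic step sizes are also allowed here. Our lower bounds therefore constrain any improvement of their Theorems 5 and 6. Our upper bounds concern the narrower class above.

## 3. Theoretical Assessments

Table 1 summarizes the results. The proofs are in Appendices A to E.

| Solver | Regime | Worst-case gap |
|---|---|---|
| Both | $\mu>L$ | at most $4\ell^2/(Lm)$ |
| Both | $\mu<L$, any inner schedule | $\Omega(n/m)$ |
| TSGDA-2, averaged | $\tau\ge C_*/L$ | $\asymp\ell^2\sqrt{\tau/\mu}\;n/m$ |
| TSGDA-1 | harmonic inner steps | at most $\dfrac{49\ell^2}{L\sqrt{K^\theta-1}}\dfrac nm$ |

*Table 1. The upper bounds assume sufficient outer weight decay. The quantities $\tau$, $C_*$ and $\theta$ are defined in Sections 3.3 and 3.4.*

### 3.1 Connection between Inner Dynamics and Stability

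From now on, $w^*(x)$ denotes the saddle point of the regularized *empirical* lower objective. Define the tracking error $e_t=\mathbb E\|w^{t+1}-w^*(x^t)\|$, with expectation over the training indices only.

**Theorem 1.**

(I) Let $|\!|\!|\cdot|\!|\!|\ge\|\cdot\|$ be a norm, $\alpha\in(0,1]$ and $\Lambda\ge1$. Suppose the differences between any two inner passes using the same samples satisfy

$$
|\!|\!|\Delta w^{t+1}|\!|\!|\le(1-\alpha)|\!|\!|\Delta w^t|\!|\!|+\alpha\Lambda\|\Delta x^t\|.
$$

If $\nu\ge(1+2\Lambda)L$, then both outputs have $\beta\le4\ell/(Lm)$.

(II) Let $\kappa\ge1$ and $\nu\ge(1+2\kappa)L$. Suppose that, for all datasets and validation indices, every interval $J\subset[0,T)$ satisfies

$$
\sum_{t\in J}e_t\le\rho|J|+O(\ln T).
$$

Then the averaged output has $\beta\le(6\rho+o(1))\,n/m$ as $n\to\infty$. Under the stronger hypothesis $e_t\le\rho+O(1/(t+1))$, so does the last iterate.

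### 3.2 The Weight-Decay Threshold

**Theorem 2.** Fix either solver, either output and any inner schedule.

(I) If $\mu>L$, there is $\nu_0=\nu_0(L,\mu,\gamma_{\min})$ such that, for $\nu\ge\nu_0$ and all $T,m$,

$$
\mathcal G\le\ell\mathcal B\le\frac{4\ell^2}{Lm}.
$$

(II) If $\mu<L$, there is $c>0$, depending only on $\ell,L,\mu$ and the inner schedule, such that for every $\nu\ge0$ and all large $(T,m)$,

$$
\mathcal G\ge c\min\{1,T/m\}.
$$

The instances in (II) have a jointly convex upper loss. Their dimension and training size are polynomial in $T$ and $m$.

**Remark 2.** Simultaneous updates have no such threshold. Suppose both players use the same point, sample and step $\gamma\le\mu/M^2$. As in Farnia and Ozdaglar (2021), monotonicity gives the contraction factor $\sqrt{(1-\gamma\mu)^2+\gamma^2L^2}\le1-\gamma\mu/2$. Theorem 1(I) then applies for every $\mu>0$, with $\Lambda=\max\{1,2\kappa\}$.

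**Remark 3.** The idea behind (II) is that alternating players evaluate the loss at different points. A coupling $\lambda\langle u,v\rangle$ normally makes them rotate. We multiply it by a function of other coordinates that equals $-1$ when the minimizer moves and $+1$ when the maximizer moves. The players then reinforce each other as soon as $\lambda>\mu$. The work lies in reading whose turn it is from the state alone, while keeping the loss convex-concave and $L$-smooth.

### 3.3 Generalization Analysis for TSGDA-2

Let $\Gamma_1=\sum_k\gamma_1^k$ and $\Gamma_2=\sum_q\gamma_2^q$ be the loop lengths, and set

$$
\tau=\min\{\Gamma_1,\Gamma_2,1/\mu\},\qquad
\bar\tau=\min\{\max\{\Gamma_1,\Gamma_2\},1/\mu\}.
$$

**Theorem 3.** There are absolute constants $c_*,C_*>0$ such that TSGDA-2 satisfies the following whenever $\tau\ge C_*/L$ and $(T,m)$ is large.

(I) For both outputs and every $\nu\ge0$,

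$$
\mathcal G\ge c_*\,\ell^2\sqrt{\tau/\mu}\,\min\{1,T/m\}.
$$

This is attained with a convex upper loss and a lower loss that does not depend on $\zeta$.

(II) Suppose also that $\nu\ge(1+2\kappa)L$ and that the squared step sizes in each loop sum to at most $2/M^2$. Then the averaged output satisfies

$$
\mathcal G\le\ell\mathcal B\le43\,\ell^2\sqrt{\tau/\mu}\,\min\{1,T/m\}.
$$

The last iterate satisfies the same bound with $61$ and $\bar\tau$ in place of $43$ and $\tau$.

**Remark 4.** Take the harmonic schedule $\gamma_1^k=\gamma_2^k=c/(M(k+1))$ with $0<c\le1$. Once $\kappa$ and $c\ln\min\{K,Q\}$ exceed an absolute constant, Theorem 3 gives

$$
\mathcal G\asymp\ell\mathcal B\asymp\frac{\ell^2}{\mu}\min\Bigg\{1,\sqrt{\frac{c\ln\min\{K,Q\}}{\kappa}}\Bigg\}\min\Big\{1,\frac Tm\Big\}
$$

for the averaged output. The same holds for the last iterate when $\ln K\asymp\ln Q$.

For $\nu\ge\mu$, boundedness of the iterates alone gives $\mathcal G\le4(\ell^2/\mu)\,n/m$, without any convexity. With sufficiently long loops, convexity-concavity therefore gains TSGDA-2 at most a constant factor.

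### 3.4 Generalization Analysis for TSGDA-1

**Theorem 4.** Let $\mu\le L$, $\nu\ge(1+2\kappa)L$ and $K\ge2$. Run TSGDA-1 with the harmonic schedule of Remark 4, and put $\theta=c\mu/M$. For both outputs and all large $(T,m)$,

$$
\mathcal G\le\ell\mathcal B\le\frac{49\,\ell^2}{L\sqrt{K^\theta-1}}\min\{1,T/m\}.
$$

**Remark 5.** For $K=Q$, the solvers differ only in the order of their inner steps. For large $\kappa$, the ratio of their worst-case gaps nevertheless grows at least as fast as $K^{\theta/2}$ when $K\to\infty$.

## 4. Conclusion

For both solvers, horizon-free generalization has its threshold at $\mu=L$. Below it, long interleaved loops make the worst-case gap small, whereas long separate loops make it maximal on ill-conditioned games.

Three cases remain open: the boundary $\mu=L$, the exact order for short loops, and the factor $\sqrt{\bar\tau/\tau}$ for the last iterate with very unequal loops. The hard instances depend on $T$ and $m$, and their constants are small and unoptimized. They limit worst-case guarantees and do not predict typical behavior.

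## Appendix A. Proof of Theorem 1

Condition on the datasets, the replacement samples and the validation indices. Only the at most $n$ indices that are drawn can affect the output. Let $X_t$ and $W_t$ be the sums, over these indices $i$, of the expected distances in $x^t$ and $w^t$ between the original run and run $i$. Exactly one replaced run uses its new sample in round $t$, so

$$
X_{t+1}\le\big(1-\eta_t(\nu-L)\big)X_t+\eta_tLW_{t+1}+2\eta_t\ell. \tag{1}
$$

**(I)** Measure $W_t$ in the given norm, which preserves (1). We have $W_{t+1}\le(1-\alpha)W_t+\alpha\Lambda X_t$ and $\nu-L\ge2\Lambda L$. Induction gives $W_t\le2\ell/L$ and $\Lambda X_t\le2\ell/L$. Hence $m\beta\le4\ell/L$.

**(II)** By strong monotonicity, $w^*$ is $\kappa$-Lipschitz. Thus $W_{t+1}\le\kappa X_t+Z_t$, where $Z_t=\sum_i(e_t+e_t^{(i)})$ and $e_t^{(i)}$ is the tracking error of run $i$. Put $c_0=\kappa L\eta<1$ and $\alpha_t=c_0/(t+1)$. Then (1) yields

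$$
\kappa X_t\le\sum_{j<t}\omega_j\,(Z_j+2\ell/L),\qquad
\omega_j=\alpha_j\prod_{j<k<t}(1-\alpha_k).
$$

The weights sum to at most $1$, and $\omega_0=O(t^{-c_0})$. They are nonincreasing because $\omega_{j-1}/\omega_j=(j+1-c_0)/j$.

Every prefix sum of $Z_j-2n\rho$ is at most $O(n\ln T)$. Summation by parts therefore gives $\kappa X_t\le2n\rho+o(n)$ for $t\ge T/2-1$.

Finally, $X_t+W_t\le\kappa X_t+\kappa X_{t-1}+Z_{t-1}$. The average of $Z_{t-1}$ over $T/2<t\le T$ is at most $2n\rho+o(n)$. Under the stronger hypothesis, so is $Z_{T-1}$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Theorem 2(I)

By convexity and $\gamma M\le1$, a descent step is $(1-\gamma\mu)$-Lipschitz in $y$. Hence

$$
\|\Delta y_+\|\le(1-\gamma\mu)\|\Delta y\|+\gamma L\big(\|\Delta z\|+\|\Delta x\|\big),
$$

and symmetrically for ascent.

Let $d_0=\max\{\|\Delta y\|,\|\Delta z\|\}$ at the start of a pass, and let $d_*=L\|\Delta x\|/(\mu-L)$. Put $\alpha=\gamma_{\min}(\mu-L)$. If both block distances are at most $d_*+d_0$, the updated one is at most $d_*+(1-\alpha)d_0$.

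Both blocks are updated in every pass. So Theorem 1(I) applies with the norm $\sqrt2\max\{\|y\|,\|z\|\}$ and $\Lambda=\max\{1,\sqrt2L/(\alpha(\mu-L))\}$. ∎

### B.2 Theorem 3(II)

Let $G$ be the regularized empirical lower objective at $x^t$, with saddle point $w^*=(y^*,z^*)$. On the balls of radius $\ell/\mu$, which contain $y^*$ and $z^*$, it is $2\ell$-Lipschitz in each block. Conditionally on the past, single steps satisfy

$$
\begin{aligned}
\mathbb E\|y_+-y^*\|^2&\le\|y-y^*\|^2+2\gamma\,[G(y^*,z)-G(y,z)]+4\gamma^2\ell^2,\\
\mathbb E\|z_+-z^*\|^2&\le\|z-z^*\|^2+2\gamma\,[G(y,z)-G(y,z^*)]+4\gamma^2\ell^2.
\end{aligned}\tag{2}
$$

Strong convexity-concavity gives

$$
G(y,z^*)-G(y^*,z)\ge\tfrac\mu2\|w-w^*\|^2. \tag{3}
$$

An outer step changes $G$, $w^*$ and squared distances to $w^*$ by $O(\eta_t)$.

Write $a\le b$ for the two loop lengths, and put $\rho=\ell\sqrt{\tau/\mu}$. We always have $e_t\le3\ell/\mu$, which suffices when $a\ge1/\mu$. So assume $1/M\le a=\tau<1/\mu$.

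Group the long loop of round $t$ with the short loop that follows it, possibly in the next round. Let $\hat w=(\hat y,\hat z)$ be the state between these loops. We treat the case where the long loop is ascent. The other follows by exchanging the players.

*Long loop.* Smoothness and unbiasedness give $\mathbb EG(\hat y,z_+)\ge G(\hat y,z)-2M\gamma^2\ell^2$. By the assumption on squared steps, every iterate $z_j$ of this loop satisfies $\mathbb EG(\hat y,z_j)\le\mathbb EG(\hat w)+4\ell^2/M$. Summing (2), the expected increase of $\|z-z^*\|^2/b$ is at most

$$
2\,\mathbb E[G(\hat w)-G(\hat y,z^*)]+12a\ell^2.
$$

*Short loop.* Its iterates stay within $2a\ell$ of $\hat y$. By (2), the expected increase of $\|y-y^*\|^2/a$ is at most

$$
2\,\mathbb E[G(y^*,\hat z)-G(\hat w)]+12a\ell^2+O(\eta_t).
$$

Let $V_t=\mathbb E[\|y-y^*\|^2/a+\|z-z^*\|^2/b]$ at the start of group $t$. The two terms $G(\hat w)$ cancel, and (3) gives

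$$
V_{t+1}\le V_t-\mu\,\mathbb E\|\hat w-w^*\|^2+24a\ell^2+O(\eta_t). \tag{4}
$$

The point $w^{t+1}$ is an endpoint of the short loop, whose displacement is at most $2a\ell\le2\rho$. Therefore

$$
e_t\le2\rho+\tfrac52\rho+\frac{\mathbb E\|\hat w-w^*\|^2}{10\rho}.
$$

Since $V_t=O(1)$, summing (4) yields $\sum_{t\in J}e_t\le7\rho|J|+O(\ln T)$. Theorem 1(II) proves the claim for the averaged output.

For the last iterate, note that $V_{t+1}\le2\,\mathbb E\|\hat w-w^*\|^2/a+8a\ell^2$. Substituting in (4),

$$
(1+\mu a/2)V_{t+1}\le V_t+28a\ell^2+O(\eta_t).
$$

Thus $V_t\le56\ell^2/\mu+O(1/(t+1))$. Combining $e_t\le\sqrt{bV_{t+1}}+2\rho$ with $e_t\le3\ell/\mu$ gives $e_t\le10\ell\sqrt{\bar\tau/\mu}+O(1/(t+1))$. Apply Theorem 1(II) again. ∎

### B.3 Theorem 4

A descent step changes $G(y,z)-G(y,z^*)$ by at most $4\gamma\ell^2$. By (2) and (3), one descent-ascent pair therefore satisfies

$$
\mathbb E\|w_+-w^*\|^2\le(1-\gamma\mu)\|w-w^*\|^2+16\gamma^2\ell^2.
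$$

The product of the contraction factors over a pass is at most $K^{-\theta}$. The product of those after pair $k$ is at most $((k+2)/K)^\theta$. Since $\theta\le1/2$ and $\sum_{k\ge0}\sqrt{k+2}/(k+1)^2\le4$, the additive terms of a pass total at most $64\ell^2K^{-\theta}/M^2$.

Including the $O(\eta_t)$ drift and solving the recursion gives

$$
e_t\le\frac{8\ell}{L\sqrt{K^\theta-1}}+O\Big(\frac1{t+1}\Big).
$$

Theorem 1(II) finishes the proof. ∎

## Appendix C. From Turn Detection to Overfitting

Assume $\mu<L$, and set

$$
\varepsilon=\frac{\min\{1,\kappa-1\}}{100},\qquad \sigma=\varepsilon\mu,\qquad \lambda=\mu+2\sigma,\qquad L'=\frac{L-\mu}4.
$$

A *turn* is a maximal run of consecutive inner steps by one player. Its *length* is the sum of its step sizes.

**Definition 2.** A *detector of strength* $E\in(0,\ell^2/\mu]$ consists, for each $d$, of functions $H(p,q;\zeta)$ and $\psi(p,q;\zeta)$ in dimension $O(d)$, indexed by $\zeta\in[d]$, with the following properties.

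**(D1)** Both $H$ and $E\psi$ are $\ell/4$-Lipschitz and $L'$-smooth. Also $|\psi|\le1$ and $E\|\nabla\psi\|^2\le L'$.

**(D2)** Almost everywhere, for all vectors $h$,

$$
h^\top\nabla^2_{pp}H\,h\ge E\big(|h^\top\nabla^2_{pp}\psi\,h|+\langle\nabla_p\psi,h\rangle^2\big).
$$

The same holds for $-H$ in the variable $q$.

**(D3)** Run the inner steps on $(p,q)$ from zero, using the loss $H+b_j\psi$ at step $j$, for arbitrary $b_j\in[-E,E]$. Suppose neither player uses a sample value twice. Then $\psi=-1$ at the start of each descent step and $\psi=1$ at the start of each ascent step. Exceptions are allowed in an initial part of each turn, of length at most $\frac{\varepsilon}{40}\min\{\text{turn length},1/\mu\}$.

**Proposition 1.** Suppose a detector of strength $E$ exists. There is $r=c_\varepsilon\sqrt{E/\mu}$, with $c_\varepsilon>0$ depending only on $\varepsilon$, such that for both outputs and all large $(T,m)$,

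$$
\mathcal G\ge\frac{\min\{\ell r,Lr^2\}}{5120}\cdot\frac nm.
$$

**Proof.**

*Step 1: a slowly truncated bilinear form.* Put $R^2=\sigma E/(8\lambda^2)$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,5r]$, vanishes on $[R,\infty)$, and satisfies

$$
|t\chi'(t)|\le\varepsilon/20,\qquad |t^2\chi''(t)|\le\varepsilon/20.
$$

A smooth step in $\ln t$ of width $C/\varepsilon$, with $C$ absolute, does this. We define $r$ by this choice, so $r/R$ depends only on $\varepsilon$.

For $u,v\in\mathbb R^D$, let $\Phi(u,v)=\langle u,v\rangle\chi(\|(u,v)\|)$. The product rule gives

$$
\lambda|\Phi|\le E,\qquad\|\nabla\Phi\|\le2R,\qquad
\lambda\left\|\nabla^2\Phi-\chi\begin{pmatrix}0&I\\I&0\end{pmatrix}\right\|\le\frac{\lambda\varepsilon}8\le\frac\sigma4. \tag{5}
$$

Let $U$ be radial, with radial derivative $\sigma t+2\sigma(t-r)_+$ for $t\le R$ and constant radial derivative afterwards. It is convex, $3\sigma R$-Lipschitz and $3\sigma$-smooth. It is $\sigma$-strongly convex on the ball of radius $R$.

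*Step 2: the instance.* Let $\xi$ be uniform on $[N]$ with $N=m^2$, and let $x\in\mathbb R^N$. Let $\zeta$ be uniform on $[d]$, where $d=m_2$ is twice the square of the total number of inner steps. Put $s=\lfloor n/20\rfloor\ge n/40$.

For the $s$-element sets $S\subset[N]$, choose unit vectors $a_S\in\mathbb R^D$ with $|\langle a_S,a_{S'}\rangle|\le1/6$ for $S\ne S'$. Normalized random sign vectors achieve this with $D=O(s\ln N)$, by Hoeffding's inequality.

Let $\delta=\ell\eta/(2T)$. Let $\pi:\mathbb R\to[0,1]$ be a fixed smooth step, rescaled to equal $0$ on $(-\infty,0]$ and $1$ on $[\delta,\infty)$. Define

$$
B(x)=\sum_{|S|=s}a_S\prod_{i\in S}\pi(x_i)\prod_{i\notin S}\big(1-\pi(x_i)\big).
$$

These products sum to $1$ over all subsets of any index set. Hence $\|B\|\le1$, and each first or second partial derivative of $B$ is $O(T^2)$.

With $y=(p,u)$ and $z=(q,v)$, set

$$
\begin{aligned}
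g&=H(p,q;\zeta)+\lambda\psi(p,q;\zeta)\Phi(u,v)+U(u)-U(v)-\varepsilon_0\,\chi(\|(u,v)\|)\langle B(x),u\rangle,\\
f&=-\tfrac\ell2x_\xi+\operatorname{hub}\big(\operatorname{dist}(u,\mathcal C_\xi)\big),
\end{aligned}
$$

where

$$
\mathcal C_\xi=\{u:\langle a_S,u\rangle\le r/2\text{ for all }S\not\ni\xi\}.
$$

Here $\operatorname{hub}(t)=Lt^2/2$ up to $t=\ell/(2L)$, continued linearly with slope $\ell/2$.

Call the last term of $g$ the *seed*. Choose $\varepsilon_0\in(0,\sigma r]$ so that the seed is $\ell/8$-Lipschitz and $\sigma/4$-smooth. This is possible with $\ln(1/\varepsilon_0)=O(\ln(mT))$.

*Step 3: Assumption 1 holds.* The second term of $f$ is a Moreau envelope of the convex function $\frac\ell2\operatorname{dist}(\cdot,\mathcal C_\xi)$. So $f$ is convex, $\ell$-Lipschitz and $L$-smooth.

By (D1), (5) and $2\lambda R=\sqrt{\sigma E/2}\le\ell/14$,

$$
\|\nabla g\|\le\tfrac\ell4+\tfrac\ell4+2\lambda R+6\sigma R+\tfrac\ell8\le\ell.
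$$

The mixed terms in the Hessian of $\lambda\psi\Phi$ have norm at most $4\lambda R\|\nabla\psi\|\le\sqrt{2\sigma L'}\le\sigma+L'$. Therefore, almost everywhere,

$$
\|\nabla^2g\|\le2L'+(\sigma+L')+(\lambda+\tfrac\sigma4)+3\sigma+\tfrac\sigma4\le\mu+7\sigma+3L'\le L.
$$

For convexity in $y$, take a direction $(h,k)$ in $(p,u)$. Where $\|(u,v)\|<R$, conditions (D2) and (5) bound the Hessian form below by

$$
E\langle\nabla_p\psi,h\rangle^2-4\lambda R\,|\langle\nabla_p\psi,h\rangle|\,\|k\|+\tfrac\sigma2\|k\|^2.
$$

This is a perfect square, since $16\lambda^2R^2=2\sigma E$. Elsewhere, only the convex terms $H+U(u)$ depend on $y$. As $\nabla g$ is Lipschitz, these almost-everywhere inequalities imply convexity in $y$ everywhere. Concavity in $z$ is proved identically.

*Step 4: the form of the iterates.* The outer recursion multiplies $x$ by $1-\eta_t\nu$ and adds $\eta_t\ell/2$ to coordinate $\xi_{i_t}$. Since $1-\eta_t\nu\ge t/(t+1)$, every coordinate that has been drawn is at least $\delta$ up to time $T$. The other coordinates are zero.

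Let $S$ be the set of the first $s$ distinct values drawn. Then $B(x^t)=a_S$ while exactly $s$ values have been drawn, and $B(x^t)=0$ otherwise. Consequently $u=\hat u\,a_S$ and $v=\hat v\,a_S$ for scalars $\hat u,\hat v$, which are zero until $S$ forms.

Put $\mu'=\mu+\sigma$ and

$$
F_\gamma(t)=t-\gamma\big[\mu't+2\sigma\operatorname{sgn}(t)(|t|-r)_+\big].
$$

This map is odd and nondecreasing. While $|\hat u|,|\hat v|\le3r$, we have $\chi=1$, and the steps read

$$
\hat u\leftarrow F_\gamma(\hat u)-\gamma\lambda\psi\hat v+\gamma\varepsilon_0\mathbf 1\{B\ne0\},\qquad
\hat v\leftarrow F_\gamma(\hat v)+\gamma\lambda\psi\hat u.
$$

Because $F_\gamma(3r)+3\gamma\lambda r+\gamma\varepsilon_0=3r-\gamma(\sigma r-\varepsilon_0)\le3r$, the bounds $|\hat u|,|\hat v|\le3r$ always hold.

*Step 5: amplification.* Consider three independent events:

- The validation values are distinct.
- At least $s$ distinct validation indices are drawn in the first $4s$ rounds.
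- No training value is drawn twice.

Each has probability at least $1/2$. The first and third follow from union bounds. The second follows from Markov's inequality, since the expected waiting time is at most $2s$. Work on their intersection. The variables $(p,q)$ evolve as in (D3), with $b_j=\lambda\Phi$.

*Claim.* Suppose both amplitudes are at least $\alpha\in[0,r]$ when a turn starts, and the waiting player's amplitude is $\varpi$. Then the moving player finishes with amplitude at least $\min\{r,\alpha+c_1\varpi\}$, where $c_1=\sigma\gamma_{\min}/8$.

To prove this, start a comparison sequence at $\alpha$ and update it by

$$
o\leftarrow(1-\gamma\mu')o\pm\gamma\lambda\varpi,
$$

with the minus sign during the exceptional initial part and the plus sign afterwards. The true amplitude stays at least $\min\{r,o\}$, by induction. When $o\le r$, this follows from monotonicity and $F_\gamma(o)\ge(1-\gamma\mu')o$. The case $o>r$ occurs only after the initial part and only if $\lambda\varpi>\mu'r$. Then $F_\gamma(r)+\gamma\lambda\varpi\ge r$.

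Let $\tau_1=\min\{\text{turn length},1/\mu\}$. During the initial part, $o\le\alpha\le\varpi$, so $o$ falls by at most $3\sigma\tau_1\varpi/40$. Let $\Pi$ be the product of $1-\gamma\mu'$ over the rest of the turn. Then $1-\Pi\ge1-e^{-0.9\mu\tau_1}\ge\mu\tau_1/2$. At the end of the turn,

$$
o\ge\Pi\Big(\alpha-\frac{3\sigma\tau_1\varpi}{40}\Big)+(1-\Pi)\Big(1+\frac{\sigma}{\mu'}\Big)\varpi\ge\alpha+\frac{\sigma\tau_1\varpi}{8}.
$$

Since $\tau_1\ge\gamma_{\min}$, the claim follows.

The first seeded descent turn occurs by round $T/5$ and gives $\hat u\ge\gamma_{\min}\varepsilon_0$. The claim with $\alpha=0$ then gives $\hat v\ge c_1\gamma_{\min}\varepsilon_0$. Afterwards, $\min\{\hat u,\hat v,r\}$ grows by a factor $1+c_1$ every two turns until it reaches $r$, and it equals $r$ at the end of every later turn.

This takes $O(\ln(mT))$ rounds. For large $(T,m)$, we therefore have $\hat u\ge r$ at every round $t>T/2$, and hence in both outputs.

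*Step 6: the gap.* We first show that the gap is nonnegative on every outcome. The output $x$ is nonnegative and supported on validation values, and $N\ge m$. So the linear term of $f$ contributes a nonnegative gap.

If $S$ never forms, then $u=0$ and the second term vanishes. Otherwise, $|\hat u|\le3r$ gives $\langle a_{S'},u\rangle\le r/2$ for every $S'\ne S$. Hence

$$
\operatorname{dist}(u,\mathcal C_\xi)=(\hat u-r/2)_+\,\mathbf 1\{\xi\notin S\}.
$$

The set $S$ has population mass $s/N$ and empirical mass at least $s/m$. So the second term contributes at least $\operatorname{hub}((\hat u-r/2)_+)\,s/(2m)\ge0$.

Step 5 now gives

$$
\operatorname{gap}(A)\ge\frac18\cdot\operatorname{hub}(r/2)\cdot\frac n{80m}.
$$

Finally, $\operatorname{hub}(r/2)\ge\min\{\ell r,Lr^2\}/8$. ∎

## Appendix D. Proof of Theorem 2(II)

By Proposition 1, it suffices to build a detector of some strength $E>0$ independent of $d$. Ours counts the steps to which the opponent has not yet responded.

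*The loss.* Write $p=(p^1,p^2)$ and $q=(q^1,q^2)$, with all blocks in $\mathbb R^d$. Let $\chi_1(p,q)\in[0,1]$ be a smooth radial cutoff, equal to $1$ up to radius $2\ell/\mu$ and to $0$ beyond $3\ell/\mu$. Let $V(p)=\|p\|^2/2$ up to radius $3\ell/\mu$, continued with constant radial derivative. Define

$$
H=\vartheta\big[-p^1_\zeta+q^2_\zeta+V(p)-V(q)\big]+\vartheta'\chi_1\big[\langle p^1,q^1\rangle-\langle p^2,q^2\rangle\big].
$$

Fix $\vartheta>0$ so that the first term is $\ell/8$-Lipschitz and $L'/2$-smooth. For all sufficiently small $\vartheta'>0$, the second is $\ell/8$-Lipschitz and $\vartheta/2$-smooth. Then $H$ is convex-concave, with modulus $\vartheta/2$ on the support of $\chi_1$. These choices are independent of $d$.

*The dynamics with all $b_j=0$.* The iterates remain where $\chi_1=1$ and $V$ is quadratic. They split into pairs $(\alpha,\alpha')$. The pairs $(p^1_i,q^1_i)$ belong to the minimizer, and the pairs $(q^2_i,p^2_i)$ belong to the maximizer.

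Put $\tilde\mu=\mu+\vartheta<M$. Steps by a pair's owner and by the opponent act, respectively, as

$$
\alpha\leftarrow(1-\gamma\tilde\mu)\alpha-\gamma\vartheta'\alpha'+\gamma\vartheta\mathbf 1\{\zeta=i\},\qquad
\alpha'\leftarrow(1-\gamma\tilde\mu)\alpha'+\gamma\vartheta'\alpha.
$$

Under the hypothesis of (D3), each pair receives the impulse $\gamma\vartheta$ at most once, and is zero before that. Call it *fresh* from this impulse until the opponent's next step is taken. A fresh pair lies in

$$
I=[h_0,\vartheta/M]\times\{0\},\qquad h_0=\vartheta\gamma_{\min}(1-\tilde\mu/M)^{K+Q},
$$

where $Q=K$ for TSGDA-1.

We next separate all other pairs from $I$. If $\vartheta'\le\tilde\mu/2$, then after the impulse $\max\{|\alpha|,|\alpha'|\}$ never increases. It also contracts by a factor $1-\gamma_{\min}\tilde\mu/2$ in each full round. So there is $J_0$, independent of $\vartheta'$, such that $|\alpha|\le h_0/2$ from $J_0$ steps after the impulse onward.

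For $\vartheta'=0$, the coordinate $\alpha$ is positive throughout those $J_0$ steps. An impulse has only finitely many possible positions in a round. By continuity, positivity persists for some small $\vartheta'>0$, which we now fix. Then $\alpha'>0$ from the opponent's first step until step $J_0$. Let $\delta_0>0$ be a lower bound for these finitely many values of $\alpha'$.

Every pair that is not fresh therefore lies in the closed set

$$
I'=\{|\alpha|\le h_0/2\}\cup\{\alpha'\ge\delta_0\},
$$

which is disjoint from $I$.

*Reading the turn.* Take a smooth, compactly supported $\varphi:\mathbb R^2\to[0,1]$ equal to $1$ on $I$ and $0$ on $I'$. Its gradient vanishes on both sets. Put

$$
\mathcal N=\sum_i\varphi(p^1_i,q^1_i)+(K+1)\sum_i\varphi(q^2_i,p^2_i).
$$

Initially $\mathcal N=0$. It equals $k$ after step $k$ of a descent turn, and $(K+1)j$ after step $j$ of an ascent turn. Thus $\mathcal N$ determines who moves next.

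Choose a smooth, compactly supported $\psi_0:\mathbb R\to[-1,1]$ taking the required value $\pm1$ at these finitely many integers. Set $\psi=\chi_1\psi_0(\mathcal N)$. Along the trajectory, $\nabla\psi=0$. By induction, the coefficients $b_j$ do not alter the trajectory, so (D3) holds without exceptions.

The Hessian of $\mathcal N$ is block diagonal, with norm at most some $C$ independent of $d$. Since $\mathcal N\ge0$, we have $\|\nabla\mathcal N\|^2\le2C\mathcal N$. As $\psi_0$ has compact support, the first two derivatives of $\psi$ are bounded independently of $d$. They vanish outside the support of $\chi_1$. Hence (D1) and (D2) hold for a sufficiently small $E>0$ independent of $d$. ∎

## Appendix E. Proof of Theorem 3(I)

We build a detector of strength $E\asymp\ell^2\tau$ from a two-dimensional cycle. Taking $C_*\ge2$ forces $\kappa\ge2$, so $\varepsilon=1/100$ and $L'\ge L/8$. In this appendix, $C$ denotes an absolute constant.

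Fix three functions on $\mathbb R$:

- $\phi$ is smooth, odd and nondecreasing, with $|\phi|\le3$. It is the identity on $[-2,2]$ and constant on $[3,\infty)$.
- $\varphi$ is smooth and odd, with $|\varphi|\le1$ and $\varphi=1$ on $[1,\infty)$.
- $V$ is even and $C^1$, with $V''=1/8$ on $[0,2)$, $V''=3\|\phi''\|_\infty$ on $(2,3)$, and $V''=0$ beyond $3$.

For small absolute constants $c_2,c_3,c_4$, put $F=c_2\ell$, $h=c_3F\tau$ and $E=c_4Fh$. For scalars $p,q$, write $P=1+p/h$ and $P'=1+q/h$. Define

$$
H=Fh\big[\phi(P)\phi(P')+V(P)-V(P')\big],\qquad \psi=\varphi(P)\varphi(P').
$$

*Conditions (D1) and (D2).* We have $H_{pp}\ge0$ almost everywhere, and $H_{pp}=F/(8h)$ for $|P|<2$. The $p$-derivatives of $\psi$ vanish for $|P|\ge1$, and $|\psi_{pp}|+\psi_p^2\le C/h^2$. The same statements hold for $-H$ and $\psi$ in $q$. So (D2) holds for small $c_4$.

Both $H$ and $E\psi$ are $CF$-Lipschitz and $C/(c_3\tau)$-smooth, and $E\|\nabla\psi\|^2\le C/(c_3\tau)$. Thus (D1) holds when $c_2$ is small and $C_*$ is large relative to $1/c_3$.

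*Condition (D3).* Consider a descent turn with $P'\ge1$ that starts from $|P|\le4$. Its steps have the form

$$
P\leftarrow P-\frac{\gamma}{c_3\tau}Z,\qquad Z=\phi'(P)\phi(P')+V'(P)+\mathrm{err}.
$$

The error comes from $b_j\psi$ and from weight decay. For small $c_3,c_4$ and $|P|\le4$, it satisfies $|\mathrm{err}|\le c_4\|\varphi'\|_\infty+5c_3\le1/8$. Consequently,

$$
Z\ge1/8\ \text{ on }[-2,4],\qquad Z<0\ \text{ on }[-4,-3],\qquad |Z|\le C\ \text{ on }[-4,4].
$$

Since $\gamma\le1/L\le\tau/C_*$, each step moves $P$ by at most $1$ when $C_*$ is large. So $P$ stays in $[-4,4]$. It enters $[-4,-1]$ after a length of at most $40c_3\tau+\tau/C_*$, and remains there for the rest of the turn. From then on, $\psi=-1$. Choosing $c_3$ small and then $C_*$ large makes this delay at most $\tau/4000=\varepsilon\tau/40$.

The remaining sign patterns and the ascent turns are symmetric, because only the size of the error was used. A descent turn gives $P$ the sign opposite to $P'$, and an ascent turn gives $P'$ the sign of $P$. Each turn ends with both magnitudes in $[1,4]$. As $P=P'=1$ initially, (D3) follows by induction.

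Proposition 1 now applies with $r\asymp\ell\sqrt{\tau/\mu}$. Since $L\sqrt{\tau/\mu}\ge L\tau\ge1$, we have $\min\{\ell r,Lr^2\}\asymp\ell^2\sqrt{\tau/\mu}$. The resulting lower loss does not depend on $\zeta$. ∎
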